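# Synchrony versus Freshness in Remote Fusion Estimation of Strongly Correlated Wiener Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center polls $N$ correlated Wiener processes, one at a time, over a channel with i.i.d. delay $Y$, and keeps every sample. Age of Information (AoI) is known not to determine the error of such a receiver. We identify what does under strong correlation, that is, for covariance $Q_0+\varepsilon R$ with $Q_0$ singular and $\varepsilon$ small.

For every quadratic task that cancels the common part $Q_0$, such as tracking differences between sensors, we find the optimal error over all causal pull policies, up to factors independent of $\varepsilon$ and of the delay law. Its order in $\varepsilon$ is set by the *lower* tail of the delay and by the number of sensors that must be read almost simultaneously. Every exponent from $1/2$ to $1$ occurs. If every sensor sees the common part and $\mathbb E[1/Y]<\infty$, we obtain the exact leading constant and show that zero-wait sampling is asymptotically optimal. With one common factor, the scheduler can be a random walk on a weighted graph, and the channel enters only through $\mathbb E[Y]/\mathbb E[1/Y]$.

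For the total mean-square error of equicorrelated sources with unit delay, we show that the optimum is within $4N^2\varepsilon$ of $3N/2+(N-1)^{3/2}\sqrt{2\varepsilon}$, and that Maximum Age First scheduling can lose a factor of order $\log N$.

## I. Introduction

### A. Motivation

When one Wiener process is sampled independently of its values, the mean-square error (MSE) is proportional to the AoI [3]. For independent sources with equal variances, Maximum Age First (MAF) scheduling with an age-optimal sampler is optimal [4].

Li and Uysal [1] asked how to sample, schedule and fuse observations that are both *correlated* and *asynchronous*. For two sensors and a receiver that fuses the latest sample of each, they showed that the age-optimal design remains optimal. Li, Uysal and Skoglund [2] then showed that age no longer suffices when the receiver keeps its full history. This leaves two questions: which property of the channel replaces age, and what is the optimal policy?

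Suppose that two sensors share a fast disturbance and the center wants their slowly varying difference. Subtracting two samples cancels the disturbance, except for its increment between the two sampling times. A pair of samples is therefore valuable when the two are *close to each other*, even if both are old. On a shared channel, their separation is at least the delay of the first packet. Rare short delays, which hardly affect the age, can then carry most of the information.

### B. Related Work

The closest work is [2]. It proves that the posterior covariance is a sufficient state, gives four-sensor schedules with equal ages whose errors differ by up to 12.5%, and designs a scheduler by linearizing the value function. It does not determine the optimal error. Ramakanth, Tripathi and Modiano [5] bound the total MSE between two weighted ages in a slotted system. The ratio of their weights diverges in the regime studied here. Other age-based treatments of correlation include [8] and [9].

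We use several earlier ideas.

- Averaging the information form of a Riccati equation to obtain a convex lower bound is due to Le Ny, Feron and Dahleh [6]. Their sensors have prescribed measurement noise. Here the samples are exact, and the schedule and the delays create the effective noise.
- Bounding a randomized schedule through concavity of the Riccati map follows [7].
- Differencing neighboring observations to remove a random-walk trend is classical in field experiments [10]. Convex design of graph Laplacians appears in [11].
- The geometric step in Lemma 1 is a convex version of the boundedness theorem for successive projections in [12].

### C. Contributions of This Work

- **Fundamental Limit:** For tasks that cancel the common part, Theorem 1 gives the order of the optimal error for any number of sensors, any factor structure, and any delay law with positive mean and finite variance. The constants depend on the source and the task, but not on $\varepsilon$ or the channel.

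- **Separation-Structured Optimal Design:** For these tasks, Theorem 2 gives the exact asymptotic optimum when every sensor sees the common part and short delays are sufficiently rare. With one common factor, the scheduler depends only on the source and the task, the sampler never waits, and the channel contributes one scalar.

- **Total MSE:** For the objective of [1], with $N$ equicorrelated sources and constant delay, Theorem 3 gives the optimum to second order in $\sqrt{N\varepsilon}$. It also shows that MAF loses an unbounded factor as $N$ grows, although the sources are symmetric.

- **Methodology:** The converses construct perturbations of the source that no sample can detect. They hold for each realized schedule and therefore cover all adaptive policies.

## II. System Model and Problem Formulation

### A. Strongly Correlated Sources

Sensor $m\in\{1,\dots,N\}$ observes coordinate $W_t^{(m)}$ of
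$$W_t=B_t+\sqrt\varepsilon\,\tilde B_t,\qquad W_0=0,\quad 0<\varepsilon\le1 .$$
Here $B$ and $\tilde B$ are independent Wiener processes with covariance rates $Q_0\succeq0$ and $R\succ0$. We call $B$ the common part and put $Q_\varepsilon=Q_0+\varepsilon R$. For $v\in\operatorname{range}Q_0$, write $\|v\|_0^2=v^\top Q_0^+v$, where $Q_0^+$ is the pseudoinverse.

The *equicorrelated model* has $Q_0=\mathbf 1\mathbf 1^\top$ and $R=I$, so its correlation is $\rho=1/(1+\varepsilon)$. For $N=2$ it is the model of [1], up to scale.

### B. Multi-source Network Model

Packet $i\ge1$ carries $W_{S_i}^{(a_i)}$ and is delivered at $D_i=S_i+Y_i$. We take $S_1=0$ and $S_{i+1}=D_i+Z_i$, where $Z_i\in[0,\infty)$ is a waiting time. The sampling gaps thus satisfy
$$\tau_i\triangleq S_{i+1}-S_i\ge Y_i .$$
The delays $Y_i\ge0$ are i.i.d. and independent of $W$, with $\mu=\mathbb E[Y]>0$ and $\sigma_Y=\mathbb E[Y^2]<\infty$.

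### C. Sampling, Scheduling, and Estimating Policies

At time $D_i$ the center chooses $(a_{i+1},Z_i)$ from all delivered samples, their time stamps, and independent randomization. The estimate $\hat W_t$ may use everything delivered by time $t$. When delays are positive, MAF polls in a fixed cycle, which we label $1,2,\dots,N,1,\dots$

### D. Problem Formulation

A task is a nonzero matrix $M\succeq0$.

**Problem 1.** Determine
$$J^\star=\inf_{\text{policies}}J,\qquad J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(W_t-\hat W_t)^\top M(W_t-\hat W_t)\,dt .$$

The total MSE of [1], [2] corresponds to $M=I$. We call a task *differential* if $MQ_0=0$. In the equicorrelated model, examples are the difference of two sensors and the deviations of all sensors from their mean.

We write $\asymp$ for equality up to constant factors and $\sim$ for a ratio tending to one.

## III. Optimal Estimating, Sampling, and Scheduling

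### A. Short Delays Determine the Error

Let $\mathcal N_k$ be the span of the vectors in $\ker Q_0$ with at most $k$ nonzero entries. The *order* of a differential task is the least $k$ with $\operatorname{range}M\subseteq\mathcal N_k$. It counts the sensors that must be combined to cancel the common part. For $r$ common factors with loadings in general position, $k=r+1$.

Let $Y^*=\max(Y_1,\dots,Y_{k-1})$, with $Y^*=0$ if $k=1$. For $v>0$, define $p_k(v)$ as the unique positive solution $p$ of
$$\mathbb E\left[\frac{p^2}{p+Y^*}\right]=v. \tag{1}$$
The function $p_k$ is increasing, and $p_k(v)\ge v$.

**Theorem 1** (*Optimal error of a differential task*). Let $M$ be differential of order $k$. There are $c,C>0$, depending only on $(Q_0,R,M)$, such that for every $\varepsilon\in(0,1]$ and every delay law of Section II-B,
$$c\,\Psi\le J^\star\le C\,\Psi,\qquad \Psi=\inf_{z\ge\mu}\Big\{p_k(\varepsilon z)+\frac{\varepsilon\sigma_Y}{z}\Big\}.$$

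*Proof.* See Appendix B.

The variable $z$ represents the mean time per packet. The first term is the cost of asynchrony, and the second is the cost of long delays. For $k=1$ we get $\Psi=2\varepsilon\sqrt{\sigma_Y}$, which has the order of $\varepsilon$ times the minimum age.

**Corollary 1** (*Error exponents*). Fix a differential task of order $k$ and a delay law with $\Pr(Y\le y)\asymp y^\alpha$ as $y\downarrow0$. Put $\beta=\alpha(k-1)$. As $\varepsilon\to0$,
$$J^\star\asymp\begin{cases}\varepsilon^{1/(1+\beta)},&0\le\beta<1,\\ \sqrt{\varepsilon/\ln(1/\varepsilon)},&\beta=1,\\ \sqrt\varepsilon,&\beta>1.\end{cases}$$
If instead $Y$ is bounded away from zero and $k\ge2$, then $J^\star\asymp\sqrt\varepsilon$.

*Proof.* For a fixed law, $\Psi\asymp p_k(\varepsilon\mu)$. Moreover,
$$\mathbb E\frac1{p+Y^*}=\int_0^\infty\frac{\Pr(Y\le y)^{k-1}}{(p+y)^{2}}\,dy.$$
This has order $p^{\beta-1}$ if $\beta<1$, order $\ln(1/p)$ if $\beta=1$, and order one in the remaining cases. Substitute in (1). ∎

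For comparison, suppose that the sensors could record a simultaneous snapshot and transmit it later. The error would then be $O(\varepsilon\sqrt{\sigma_Y})$ (Appendix B). With constant delay and $k\ge2$, stale synchronized samples therefore beat every fresh-sample policy by a factor of order $\varepsilon^{-1/2}$.

### B. Exact Asymptotics and a Separation Principle

Assume now that every diagonal entry of $Q_0$ is positive. Let the columns of $U$ be an orthonormal basis of $\ker Q_0$, and put
$$\Sigma=U^\top RU,\qquad \bar M=U^\top MU .$$
A differential task depends only on the slow process $x_t=U^\top W_t$, whose covariance rate is $\varepsilon\Sigma$.

For sensors $a_1,\dots,a_n$ polled with positive gaps $\tau_i$, define the *information matrix* $\mathcal I(a,\tau)$ by
$$u^\top\mathcal I(a,\tau)u=\min\Big\{\sum_{i<n}\frac{\|f_{i+1}-f_i\|_0^2}{\tau_i}:\ f_i\in\mathbb R^N,\ U^\top f_i=u,\ f_i^{(a_i)}=0\Big\}. \tag{2}$$
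This is the least energy that the common part must spend to hide a shift $u$ of the slow process from all the samples. It is nonincreasing in every gap.

If $Q_0=hh^\top$, the constraints determine each $f_i$, and
$$\mathcal I(a,\tau)=\sum_{i<n}\frac{d_{a_ia_{i+1}}d_{a_ia_{i+1}}^\top}{\tau_i},\qquad d_{ab}=U^\top\Big(\frac{e_b}{h_b}-\frac{e_a}{h_a}\Big). \tag{3}$$

For $F\succ0$, the positive definite solution of $\Omega F\Omega=\Sigma$ is
$$\Omega(F)=\Sigma^{1/2}(\Sigma^{1/2}F\Sigma^{1/2})^{-1/2}\Sigma^{1/2}.$$
Put $j(F)=\operatorname{tr}(\bar M\,\Omega(F))$. Since $x^{-1/2}$ is operator convex and operator decreasing, $j$ is convex and nonincreasing. It is homogeneous of degree $-1/2$.

We minimize $j$ over two kinds of convex set. Both infima are restricted to $F\succ0$.

- An *$L$-block rule*, with $L\ge N$, chooses $a_1,\dots,a_L$. The choice $a_{i+1}$ may depend on $Y_1,\dots,Y_i$ and on independent randomization. If $\mathbb E[1/Y]<\infty$, let $\mathcal F_L$ be the set of matrices $\mathbb E[\mathcal I(a,Y)]/(L\,\mathbb E[1/Y])$ produced by such rules. Put $V_L=\inf_{\mathcal F_L}j$.

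- If $Q_0=hh^\top$, let $w$ range over probability distributions on unordered pairs of distinct sensors. Put $F_w=\sum w_{ab}d_{ab}d_{ab}^\top$ and $V_{\rm g}=\inf_w j(F_w)$.

**Theorem 2** (*Exact optimum under strong correlation*). Let $M$ be differential, and let $Q_0$ have positive diagonal. Fix the delay law and let $\varepsilon\to0$.

(a) If $\mathbb E[1/Y]<\infty$, then $V=\lim_LV_L$ exists and is positive, $V\le V_L\le(1+O(1/L))V$, and
$$J^\star\sim V\sqrt{\frac{\varepsilon\,\mathbb E[Y]}{\mathbb E[1/Y]}} .$$

(b) If $Q_0=hh^\top$ and $\Pr(Y\le y)=O(y)$ as $y\downarrow0$, then
$$J^\star\sim V_{\rm g}\;p_2(\varepsilon\mu).$$

In both cases, for each $\delta>0$ and all small $\varepsilon$, cost $(1+\delta)J^\star$ is achieved by zero-wait sampling, a repeated block rule, and the constant-gain estimator (12). In case (b), the block rule is a stationary random walk on a graph with edge weights $w$.

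*Proof.* See Appendices C and D.

The delay condition in (b) holds whenever $\mathbb E[1/Y]<\infty$, and for every bounded density. The constant $V$ in (a) may depend on the delay law, but $V_{\rm g}$ does not. Part (b) is therefore a separation principle: the polling graph solves one convex program that does not involve the channel.

It also reverses a familiar property of age. With one common factor and a fixed mean delay, greater variability increases $\mathbb E[1/Y]$ and *reduces* the leading error.

Define
$$s_N=\sum_{l=1}^{N-1}\frac1{2\sin(\pi l/N)},$$
so that $s_N\sim(N/\pi)\ln N$ as $N\to\infty$.

**Corollary 2** (*Deviations from the mean*). In the equicorrelated model with $N\ge2$, let $M=I-\mathbf 1\mathbf 1^\top/N$ and $\Pr(Y\le y)=O(y)$. As $\varepsilon\to0$,
$$J^\star\sim\frac{(N-1)^{3/2}}{\sqrt2}\,p_2(\varepsilon\mu),$$
and the uniformly weighted complete graph is optimal. The best cost under MAF is asymptotic to $\sqrt N\,s_N\,p_2(\varepsilon\mu)$.

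*Proof.* See Appendix D.

### C. Total MSE: Maximum Age First Is Not Enough

For $M=I$ the center must also track the common part, which costs the single-source age at each sensor. The next theorem identifies the remaining cost, with an explicit error term.

**Theorem 3** (*Total MSE of equicorrelated sources*). Consider the equicorrelated model with $M=I$ and $Y\equiv1$. For all $N\ge2$ and $\varepsilon\in(0,1]$,
$$\Big|J^\star-\frac{3N}2-(N-1)^{3/2}\sqrt{2\varepsilon}\Big|\le4N^2\varepsilon .$$
The upper bound is achieved by zero-wait sampling and the Kalman filter, with each next sensor drawn uniformly from the other $N-1$. Under MAF, every sampler and estimator satisfy
$$J\ge\frac{3N}2+\frac{\sqrt{N\varepsilon}\;s_N}{1+2\sqrt\varepsilon}.$$
In particular, at $\varepsilon=1/N$ we have $J^\star\le7N$, whereas MAF costs at least $(1-o(1))N\ln N/\pi$.

*Proof.* See Appendix E.

MAF always compares a sensor with the same two neighbors, so errors that vary slowly around the cycle are corrected slowly. Random polling compares all pairs.

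## IV. Numerical Results

The following values evaluate the formulas above. They are not simulations.

Table I gives the channel factor in Theorem 2(b) for delays of mean $\mu$.

**Table I. Channel factor as $\varepsilon\to0$.**

| Delay law | $p_2(\varepsilon\mu)/(\mu\sqrt\varepsilon)$ |
|---|---|
| Constant | $1$ |
| Gamma with shape $\alpha>1$ | $\sqrt{1-1/\alpha}$ |
| Lognormal with log-standard deviation $s$ | $e^{-s^2/2}$ |
| Exponential | $\sqrt{2/\ln(1/\varepsilon)}$ |

Age can also rank finitely supported channels in the wrong order. Let $Y$ equal $0.01$ or $3.99$ with equal probability. Its minimum average age is at least twice that of $Y\equiv1$. Yet its asymptotic error is five times smaller for every task covered by Theorem 2(b).

Table II gives the loss of MAF in Corollary 2, which is the same for all delay laws covered there.

**Table II. Limiting ratio of the MAF cost to the optimum.**

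| $N$ | 2 | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Ratio | 1 | 1 | 1.04 | 1.28 | 2.16 | 3.17 |

## V. Conclusion

For differential tasks on strongly correlated Wiener sources, the optimal error depends on how closely the required sensors can be sampled in time. We found its order for every delay law in the model, and its leading constant under the conditions of Theorem 2. For equicorrelated sources with constant delay, we also found the total MSE to second order and showed that MAF loses an unbounded factor.

Two questions remain open: the exact constant for delay laws outside Theorem 2, and the second-order term of the total MSE under random delay.

## Appendix A: Preliminaries

**Posterior covariance.** Condition on all delays and on the policy's randomization. Each query is then a function of earlier sample values. By induction, the posterior of $W$ is Gaussian, with the covariance it would have if the realized queries had been fixed in advance.

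Let $P(t)$ be this covariance for $W_t$, given all samples *taken* by time $t$. The expected loss at time $t$ is at least $\mathbb E\operatorname{tr}(MP(t))$.

**Undetectable paths.** Fix a realized schedule. Let $f:[0,t]\to\mathbb R^N$ be absolutely continuous, with $f(0)=0$ and $f^{(a_i)}(S_i)=0$ whenever $S_i\le t$. Then
$$P(t)\succeq\frac{f(t)f(t)^\top}{\mathcal E(f)},\qquad \mathcal E(f)=\int_0^t\dot f^\top Q_\varepsilon^{-1}\dot f . \tag{4}$$
Indeed, $\xi=\int_0^t\dot f^\top Q_\varepsilon^{-1}dW$ has variance $\mathcal E(f)$ and $\operatorname{Cov}(W_s,\xi)=f(s)$. It is therefore independent of the samples, and (4) is the conditional Cauchy–Schwarz inequality.

We bound energies with another consequence of Cauchy–Schwarz:
$$(v+\eta)^\top Q_\varepsilon^{-1}(v+\eta)\le\frac{v^\top R^{-1}v}\varepsilon+\|\eta\|_0^2,\qquad \eta\in\operatorname{range}Q_0 . \tag{5}$$

**Policies with i.i.d. cycles.** Our policies for differential tasks run in i.i.d. cycles $[T_n,T_{n+1})$, with $T_0=0$, and hold the estimate fixed within a cycle. Their errors at the times $T_n$ obey
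$$\epsilon_{n+1}=(I-\Gamma_n)\epsilon_n+\omega_n,\qquad \epsilon_0=0.$$
Here $\Gamma_n$ depends only on the delays and choices in cycle $n$. The term $\omega_n$ is linear in the increments of $W$ in that cycle, with coefficients of the same kind. For such a policy,
$$J\le\sup_n\mathbb E[\text{loss at }T_n]+\varepsilon\operatorname{tr}(MR)\frac{\mathbb E[T_1^2]}{2\,\mathbb E[T_1]}. \tag{6}$$

To see this, condition on the delays and choices. Increments from different cycles then contribute additively to the cost. The total cost caused by cycle $n$ depends only on cycles $n,n+1,\dots$, so it is independent of the event $\{T_n\le T\}$. Its mean equals the limit of the expected cost of one cycle. Summing over the cycles that start by time $T$ and applying the elementary renewal theorem gives (6).

## Appendix B: Proof of Theorem 1

Constants in this appendix depend only on $(Q_0,R,M)$.

**Converse.** Fix a policy. Let $n(T)$ count the samples taken by time $T$, and put $r=\liminf_T\mathbb E[n(T)]/T$. The renewal theorem gives $r\le1/\mu$.

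During $[S_i,D_i)$ the center has no information about $W_t-W_{S_i}$. Also, $Y_i$ is independent of $S_i$. For every $y>0$, the expected cost on $[0,T+y]$ is therefore at least
$$\tfrac12\,\varepsilon\operatorname{tr}(MR)\,\mathbb E[n(T)]\,\mathbb E[\min(Y,y)^2].$$
Letting $T\to\infty$ and then $y\to\infty$ gives
$$J\ge\tfrac12\,\varepsilon\operatorname{tr}(MR)\,r\,\sigma_Y . \tag{7}$$

Choose $q\in\operatorname{range}M\setminus\mathcal N_{k-1}$, and choose $u\perp\mathcal N_{k-1}$ with $q^\top u=1$. Note that $M\succeq c\,qq^\top$.

Let $S$ be a set of at most $k-1$ sensors. The restriction of $\operatorname{range}Q_0$ to $S$ is the orthogonal complement, in $\mathbb R^S$, of the kernel vectors supported on $S$. It therefore contains the restriction of $u$. Hence some $u_S\in u+\operatorname{range}Q_0$ vanishes on $S$. Since $q\in\ker Q_0$, we have $q^\top u_S=1$.

Take a finite $z$ with $\mu\le z\le1/r$, and put $p=p_k(\varepsilon z)$ and $\ell=p/(4\varepsilon)$. Let $Y_i^*=\max(Y_i,\dots,Y_{i+k-2})$, with $Y_i^*=0$ if $k=1$, and define
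$$G(t)=\sum_{i:\,t-\ell<S_i\le t}\min(1,p/Y_i^*).$$
The variable $Y_i^*$ is independent of $S_i$, and (1) gives $\mathbb E\min(1,p/Y^*)\le2\varepsilon z/p$. Thus
$$\int_0^T\mathbb E\,G(t)\,dt\le\tfrac12\,z\,\mathbb E[n(T)].$$
By Markov's inequality, along a sequence of horizons the event $G(t)<1$ has time-averaged probability at least $1/2-o(1)$.

Suppose that $t\ge\ell$ and $G(t)<1$. Then $\sum1/Y_i^*<1/p$, where the sum is over the window $(t-\ell,t]$. We construct a path $u(\cdot)$ on this window.

If $k=1$, the window contains no sample, and we set $u(\cdot)=u$. Otherwise, for every $k$ consecutive samples $i,\dots,i+k-1$ in the window, mark an intervening gap whose delay equals $Y_i^*$. The marked gaps divide the samples into groups of size at most $k-1$. Let $u(\cdot)$ equal $u_S$ during a group with sensor set $S$, be linear across the marked gaps, and be constant at both ends. If the window is empty, again take $u(\cdot)=u$.

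Let $\phi$ vanish up to time $t-\ell$ and rise linearly to one at time $t$. The path $f=\phi\,u(\cdot)$ is undetectable, and $q^\top f(t)=1$. By (5),
$$\mathcal E(f)\le C\Big(\frac1{\varepsilon\ell}+\sum\frac1{Y_i^*}\Big)\le\frac{5C}p .$$
Now (4) gives $J\ge c\,p_k(\varepsilon z)$. If $r=0$, letting $z\to\infty$ gives $J=\infty$. Otherwise, take $z=1/r$ and combine with (7).

**Achievability.** Fix $z\ge\mu$ and $p=p_k(\varepsilon z)$. Choose a basis of $\mathcal N_k$ whose vectors have at most $k$ nonzero entries. In each cycle, for each basis vector, poll without waiting $k$ sensors that include its support. At the end of the cycle, wait for time $z$. Then
$$z\le\mathbb E[T_1]\le Cz,\qquad \mathbb E[T_1^2]\le C(\sigma_Y+z^2).$$

Fix a basis vector $q$. Weight the samples of its burst by the entries of $q$ and add them. The result is $q^\top W_{T_n}+\nu_n$. Given the delays, $\nu_n$ is centered and has variance at most
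$$C\big(Y^*+\varepsilon(T_{n+1}-T_n)\big),$$
where $Y^*$ is the largest of the first $k-1$ delays in the burst.

At time $T_{n+1}$, move the estimate of $q^\top W$ toward this measurement by the fraction $\gamma_n=p/(p+Y^*)$. By (1), $\mathbb E\gamma_n=\varepsilon z/p$ and $\mathbb E[\gamma_n^2Y^*]\le\varepsilon z$. The previous error is centered and independent of the cycle, so
$$\mathbb E\,\epsilon_{n+1}^2\le(1-\varepsilon z/p)\,\mathbb E\,\epsilon_n^2+C\varepsilon z .$$
Hence $\mathbb E\,\epsilon_n^2\le Cp$ for all $n$.

Choose $\hat W$ consistent with these estimates for all basis vectors. Since $\operatorname{range}M\subseteq\mathcal N_k$, (6) gives $J\le C(p+\varepsilon z+\varepsilon\sigma_Y/z)$. Finally, $\varepsilon z\le p$. ∎

With a snapshot recorded at $T_n$, we would have $\nu_n=0$ and could take $\gamma_n=1$. Choosing $z=\sqrt{\sigma_Y}$ then gives the error $O(\varepsilon\sqrt{\sigma_Y})$ quoted in Section III-A.

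## Appendix C: Two Pathwise Lemmas

Assume that $Q_0$ has positive diagonal.

**Lemma 1** (*Bounded minimizers*). The minimum in (2) is attained by $f_i=\Phi_iu$, for matrices $\Phi_i$ whose norms are bounded by a constant depending only on $Q_0$.

*Proof.* The optimality conditions are linear, so it suffices to find a bounded minimizer for each standard basis vector $u$. The set $\{f:U^\top f=u\}$ is a Euclidean affine space under $\|\cdot\|_0$. Choose an origin, call the resulting vector space $E$, and write $|\cdot|$ for its norm. The constraints $f^{(m)}=0$ define $N$ hyperplanes
$$H_m=\{x:\langle n_m,x\rangle=b_m\},\qquad |n_m|=1,\quad |b_m|\le b.$$
We first construct a compact convex set that the orthogonal projection onto each $H_m$ maps into itself.

Let $\mathcal X$ be the finite family of intersections of the subspaces $n_m^\perp$, including $E$. Write $\Pi_X$ for the projection onto $X\in\mathcal X$. Let $2\delta$ be the least nonzero value of $|\Pi_Xn_m|^2$. Set $\lambda_{\dim E}=0$ and $\lambda_{l-1}=(\lambda_l+b^2/\delta)/\delta$, and define
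$$\mathcal B=\{x:\ |\Pi_Xx|^2\le\lambda_0-\lambda_{\dim X}\ \text{ for all }X\in\mathcal X\}.$$
This set is compact and convex, and it contains the origin.

Let $x\in\mathcal B$, and let $x'$ be its projection onto $H_m$. If $X\subseteq n_m^\perp$, then $\Pi_Xx'=\Pi_Xx$. Otherwise, put $X'=X\cap n_m^\perp$ and $v=\Pi_Xn_m/|\Pi_Xn_m|$. Then $|\Pi_Xx'|^2=|\Pi_{X'}x|^2+\langle v,x'\rangle^2$.

The projection of $v$ onto $n_m^\perp$ is orthogonal to $X'$ and has squared length at most $1-2\delta$. Therefore
$$\langle v,x'\rangle^2\le\big(\sqrt{1-2\delta}\,|x-\Pi_{X'}x|+b\big)^2\le(1-\delta)\,|x-\Pi_{X'}x|^2+b^2/\delta .$$
It follows that
$$|\Pi_Xx'|^2\le\delta|\Pi_{X'}x|^2+(1-\delta)|x|^2+b^2/\delta\le\lambda_0-\lambda_{\dim X},$$
so $x'\in\mathcal B$.

Now minimize (2) with $f_i$ restricted to the nonempty compact set $\mathcal B\cap H_{a_i}$. The case $n=1$ is trivial. For $n\ge2$ and the other points fixed, the unique best $f_i$ in all of $H_{a_i}$ is the projection of a weighted mean of its neighbors. That point lies in $\mathcal B$. The restricted minimizer therefore satisfies the first-order conditions of the unrestricted convex problem, and so solves it. ∎

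Concatenating these minimizers shows that, if two strings are joined by a gap $\tau$, then
$$\mathcal I_1+\mathcal I_2\preceq\mathcal I_{\rm joined}\preceq\mathcal I_1+\mathcal I_2+(\kappa/\tau)I, \tag{8}$$
where $\kappa$ depends only on $Q_0$. The first inequality follows by dropping one term in (2). In particular, $\mathcal I(a,\tau)\preceq\kappa\sum_i\tau_i^{-1}I$.

**Lemma 2** (*Pathwise converse*). Fix a schedule with positive gaps and numbers $s\ge0$, $\ell>0$, $K>1$. Let $\mathcal I$ be the information matrix of the samples taken in $(s,s+K\ell]$. Then
$$\frac1{(K-1)\ell}\int_{s+\ell}^{s+K\ell}U^\top P(t)U\,dt\ \succeq\ \frac1{1+2b_0\sqrt\varepsilon}\ \Omega\!\left(\frac{(\varepsilon\ell\Sigma)^{-1}+\mathcal I}{\varepsilon(K-1)\ell}\right).$$
The constant $b_0\ge1$ depends only on $(Q_0,R)$. In the equicorrelated model, $b_0=1$.

*Proof.* Interpolate the matrices $\Phi_i$ linearly between the sampling times, and extend them constantly at both ends. If there is no sample, take $\Phi=U$. Then $U^\top\Phi(t)=I$, and $\Xi=\dot\Phi^\top Q_0^+\dot\Phi$ integrates to $\mathcal I$ over the window.

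For $t>s$, define $A(t)\succ0$ by
$$u^\top A(t)u=\min_{\phi(s)=0,\ \phi(t)=u}\int_s^t\Big(\frac{\dot\phi^\top\Sigma^{-1}\dot\phi}\varepsilon+\phi^\top\Xi\phi\Big).$$
This linear-quadratic value function satisfies the Riccati equation $\dot A=\Xi-\varepsilon A\Sigma A$.

The path $f=\Phi\phi$, extended by zero before time $s$, is undetectable. Put $G=RU\Sigma^{-1}$, so that $U^\top G=I$ and $G^\top R^{-1}G=\Sigma^{-1}$. Then
$$\dot f=G\dot\phi+\big[(\Phi-G)\dot\phi+\dot\Phi\phi\big],$$
and the bracket lies in $\operatorname{range}Q_0$.

By Lemma 1, $\|(\Phi-G)v\|_0^2\le b_0\,v^\top\Sigma^{-1}v$ for some $b_0\ge1$. In the equicorrelated model, $\Phi_i-G=-\mathbf 1e_{a_i}^\top U$, so $b_0=1$ works.

Apply (5) together with $(x+y)^2\le(1+\varepsilon^{-1/2})x^2+(1+\varepsilon^{1/2})y^2$. For the minimizing $\phi$, this gives $\mathcal E(f)\le(1+2b_0\sqrt\varepsilon)\,u^\top A(t)u$. Since $U^\top f(t)=u$ is arbitrary, (4) yields
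$$U^\top P(t)U\succeq\frac{A(t)^{-1}}{1+2b_0\sqrt\varepsilon}. \tag{9}$$

A linear $\phi$ shows that $A(s+\ell)\preceq(\varepsilon\ell\Sigma)^{-1}+\int_s^{s+\ell}\Xi$. Integrating the Riccati equation then gives
$$\varepsilon\int_{s+\ell}^{s+K\ell}A\Sigma A\,dt\preceq(\varepsilon\ell\Sigma)^{-1}+\mathcal I .$$
Let $\bar A$ be the time average of $A$ on this interval. By matrix convexity, the averages of $A\Sigma A$ and $A^{-1}$ dominate $\bar A\Sigma\bar A$ and $\bar A^{-1}$, respectively. Finally, $\bar A\Sigma\bar A\preceq F$ implies $\bar A^{-1}\succeq\Omega(F)$, because the square root is operator monotone. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 2

Put $H(p)=\mathbb E[1/(p+Y)]$ and $p=p_2(\varepsilon\mu)$, so that $p^2H(p)=\varepsilon\mu$. In both cases $Y>0$ almost surely. Hence $p\to0$, $pH(p)\to0$, and $\varepsilon=o(p)$. In case (a), $p\sim\sqrt{\varepsilon\mu/\mathbb E[1/Y]}$.

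We also have
$$H(p)-H(2p)=\mathbb E\frac{p}{(p+Y)(2p+Y)}=o(H(p)).$$
This is clear if $H$ has a finite limit. Otherwise, $\Pr(Y\le y)=O(y)$ keeps the expectation bounded while $H(p)\to\infty$. Comparing integrands on $\{Y\le p\}$ and on $\{Y>p\}$ gives
$$\Pr(Y\le p)=o(pH(p)),\qquad \mathbb E\frac{\mathbb 1_{Y>p}}Y\sim H(p),\qquad \mathbb E\frac{p\,\mathbb 1_{Y>p}}{Y^2}=o(H(p)). \tag{10}$$

**Converse.** Let $\mathcal F=\mathcal F_L$ in case (a) and $\mathcal F=\{F_w\}$ in case (b). Each set contains a matrix that dominates $c_0I$, with $c_0>0$ independent of $L$. In (b), use the complete graph. In (a), use cyclic polling and the first inequality of (8): a string that visits every sensor has zero energy in (2) only if $u=0$. Mixing with this matrix and using homogeneity gives
$$j(F+\delta I)\ge(1+\delta/c_0)^{-1/2}\inf_{\mathcal F}j\qquad(F\in\mathcal F,\ \delta>0). \tag{11}$$

Fix $K$, put $\ell=p/\varepsilon$, and partition time into windows of length $K\ell$. By the renewal theorem, the number $n$ of samples in a window satisfies
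$$\mathbb E[n]\le(1+o(1))\frac{K\ell}\mu=\frac{K+o(1)}{pH(p)}.$$
Here and below, $o(1)$ is uniform over policies and windows. Let $\mathcal I$ be the information matrix of the window.

*Case (a).* Divide the samples of the window into consecutive blocks of $L$, completing the last block with later samples. The delays in a block are independent of the earlier delays, of $W$, and of the randomization. Conditional on the block starting in the window, its choices therefore form an $L$-block rule.

The expected number of blocks is at most $\mathbb E[n]/L+1$. Using (8) and $\tau_i\ge Y_i$, we obtain
$$p\,\mathbb E[\mathcal I]\preceq(K+o(1))\big(F+(\kappa/L)I\big)$$
for some $F\in\mathcal F_L$. In this case let $\mathcal G$ be the sure event.

*Case (b).* Let $\mathcal G$ be the event that every packet sampled in the window has delay greater than $p$. By (10),
$$\Pr(\mathcal G^c)\le\mathbb E[n]\Pr(Y\le p)=o(1).$$
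Whether packet $i$ is sampled in the window is independent of $Y_i$. Thus (3) and (10) give $p\,\mathbb E[\mathcal I\mid\mathcal G]\preceq(K+o(1))F_w$ for some $w$.

In either case, Lemma 2 and Jensen's inequality bound the expected cost per unit time in the window from below by
$$(1-o(1))\,\frac{K-1}K\ p\ j\!\left(\frac{\Sigma^{-1}+p\,\mathbb E[\mathcal I\mid\mathcal G]}{K-1}\right).$$
Apply (11), let $\varepsilon\to0$, and then let $K\to\infty$. This gives
$$\liminf_{\varepsilon\to0}\frac{J^\star}p\ge\frac{V_L}{\sqrt{1+\kappa/(c_0L)}}\ \text{ in (a)},\qquad \liminf_{\varepsilon\to0}\frac{J^\star}p\ge V_{\rm g}\ \text{ in (b)}.$$

**Achievability.** Repeat a fixed $L$-block rule independently, with zero wait. Let $\mathcal I_n$ be the information matrix of block $n$. Let $\chi_n$ indicate that its $L-1$ gaps all exceed $p$. We choose the rule so that
$$\mathbb E[\chi_n\mathcal I_n]=L\,H(p)\,(F+o(1)),\qquad F\succ0 .$$
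In (a), dominated convergence allows any positive definite $F\in\mathcal F_L$.

In (b), start at sensor $a$ with probability $\frac12\sum_bw_{ab}$, and move from $a$ to $b$ with probability proportional to $w_{ab}$. Every step then uses the pair $\{a,b\}$ with probability $w_{ab}$. By (10), $F=(1-1/L)F_w$.

We next extract a measurement of $x_{T_n}$ from the block. Put
$$\Lambda_i=Q_0^+(\Phi_{i+1}-\Phi_i)/Y_i\quad(1\le i<L),\qquad \Lambda_0=\Lambda_L=0.$$
The first-order conditions of (2) say that $\Lambda_i-\Lambda_{i-1}=(I-UU^\top)e_{a_i}\beta_i^\top$ for some vectors $\beta_i$. By Lemma 1, $|\beta_i|\le C/\min_{l<L}Y_l$. For any $v_i\in\operatorname{range}Q_0$, summation by parts gives
$$\sum_i\beta_iv_i^{(a_i)}=-\sum_{i<L}\Lambda_i^\top(v_{i+1}-v_i).$$
Apply this first to $v_i=W_{T_n}-\Phi_ix_{T_n}$ and then to $v_i=B_{S_i}-B_{T_n}$. We find
$$\zeta_n\triangleq\sum_i\beta_iW_{S_i}^{(a_i)}=\mathcal I_nx_{T_n}+\nu_n+\varrho_n .$$
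Given the delays and choices, $\nu_n$ is a function of $B$ with law $\mathcal N(0,\mathcal I_n)$. The remainder $\varrho_n$ comes from $\sqrt\varepsilon\tilde B$ and has conditional second moment at most $C\varepsilon(T_{n+1}-T_n)/\min_{l<L}Y_l^2$. Dominated convergence gives $\mathbb E|\chi_np\varrho_n|^2=o(\varepsilon)$.

With $\Omega=\Omega(F)$, use the estimator
$$\hat x_0=0,\qquad \hat x_{n+1}=\hat x_n+\chi_n\,p\,\Omega\,(\zeta_n-\mathcal I_n\hat x_n), \tag{12}$$
and output $U\hat x_n$ during block $n$.

Its error has the form in Appendix A, with $\Gamma_n=\chi_np\,\Omega\,\mathcal I_n$. Put $\theta=LpH(p)$, so that $\theta p=\varepsilon L\mu$. By (8) and (10),
$$\mathbb E\Gamma_n=\theta(\Omega F+o(1)),\qquad \mathbb E\|\Gamma_n\|^2=o(\theta).$$
Since $x$ is independent of $B$,
$$\operatorname{Cov}(\omega_n)=\varepsilon L\mu\,\Sigma+\theta p\,\Omega F\Omega+o(\varepsilon)=\theta p\,(2\Sigma+o(1)).$$

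The error covariance starts at zero and evolves by the monotone map
$$X\mapsto\mathbb E[(I-\Gamma_n)X(I-\Gamma_n)^\top]+\operatorname{Cov}(\omega_n).$$
At $X=(1+\delta)p\Omega$, this map changes $X$ by $\theta p\,(-2\delta\Sigma+o(1))$, which is negative definite for small $\varepsilon$. The error covariance therefore never exceeds $(1+\delta)p\Omega$. By (6),
$$J\le(1+\delta)\,p\,j(F)+O(\varepsilon).$$

In (a), this gives $\limsup J^\star/p\le V_L$ for every $L\ge N$. With the converse, it shows that $V=\lim J^\star/p$ exists and that
$$V\le V_L\le V\sqrt{1+\kappa/(c_0L)}.$$
Also $V\ge j(\kappa I)>0$, because every matrix in $\mathcal F_L$ is at most $\kappa I$. In (b), let $L\to\infty$ and optimize $w$. ∎

**Proof of Corollary 2.** Here $\Sigma=\bar M=I$, so $j(F)=\operatorname{tr}F^{-1/2}$. Every $F_w$ has trace two. By convexity, the minimum is attained at $F_w=2I/(N-1)$, which is the uniformly weighted complete graph.

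Let $F_{\rm cyc}$ be the matrix obtained by giving weight $1/N$ to each step of the MAF cycle. Its eigenvalues are $4\sin^2(\pi l/N)/N$ for $1\le l<N$, so $j(F_{\rm cyc})=\sqrt N s_N$.

Under MAF, each step of the cycle occurs at most $n/N+1$ times in a window. The converse above therefore holds with $F_w=F_{\rm cyc}$. Achievability follows from cyclic blocks whose length is a large multiple of $N$. ∎

## Appendix E: Proof of Theorem 3

Put $g_m=U^\top e_m$ and $\gamma=(N-1)/N$. Then
$$|g_m|^2=\gamma,\qquad \sum_mg_m=0,\qquad \sum_mg_mg_m^\top=I,\qquad d_{ab}=g_b-g_a.$$
Since $Y\equiv1$, the minimum conditional MSE at time $t+1$ is $\operatorname{tr}P(t)+N(1+\varepsilon)$.

Let $X_i=U^\top P(S_i)U$. We have $P(S_i)e_{a_i}=0$ and $e_m=Ug_m+\mathbf 1/N$. Consequently, for $t\in[S_i,S_{i+1})$,
$$\operatorname{tr}P(t)=\operatorname{tr}(U^\top P(t)U)+Ng_{a_i}^\top X_ig_{a_i}+(N+\varepsilon)(t-S_i). \tag{13}$$
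Because $\tau_i\ge1$, the long-run average of $t-S_i$ is at least $1/2$. The delay and the last term of (13) thus contribute at least $3N/2$ under every policy.

**Lower bound for all policies.** Fix a realized schedule and a horizon $T$, and let $S_n$ be the last sampling time in $[0,T]$. Construct $A(t)$ from these samples as in Lemma 2, with $s=0$. Then $\dot A=\Xi-\varepsilon A^2$, where $\Xi=d_{a_ia_{i+1}}d_{a_ia_{i+1}}^\top/\tau_i^2$ on gap $i<n$ and $\Xi=0$ after $S_n$.

Put
$$\alpha_m=g_m^\top Ag_m,\qquad v_i=g_{a_i}^\top A(S_i)^{-1}g_{a_i},\qquad v_1=0 .$$
Cauchy–Schwarz gives $g_m^\top A^2g_m\ge\alpha_m^2/\gamma$ and $1/\alpha_m\le\gamma^{-2}g_m^\top A^{-1}g_m$. Since $\alpha^2/(1+\alpha)\ge\alpha-1$,
$$\frac d{dt}\sum_m\ln(1+\alpha_m)\le\sum_m\frac{g_m^\top\Xi g_m}{1+\alpha_m}-\frac\varepsilon\gamma(\operatorname{tr}A-N). \tag{14}$$

On gap $i$, only $m=a_i$ and $m=a_{i+1}$ can contribute to the sum on the right, and each numerator is at most $\tau_i^{-2}$.

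- For $m=a_i$, use $\frac d{dt}A^{-1}\preceq\varepsilon I$. The integrated contribution is at most $\gamma^{-2}(v_i+\varepsilon)$.
- For $m=a_{i+1}$, use $1+\alpha_m(t)\ge\alpha_m(S_{i+1})$. The integrated contribution is at most $\min(1,\gamma^{-2}v_{i+1})$.

The sum of logarithms is nonnegative, and $A(1)\preceq(2+1/\varepsilon)I$. Integrating (14) over $[1,T]$ and using $n-1\le T$ therefore gives
$$N\sum_{i<n}v_i\ge\frac{(N-1)\varepsilon}2\int_1^T\operatorname{tr}A\,dt-\frac{N^2\varepsilon}2T-O(1),$$
where $O(1)$ does not depend on $T$ or on the schedule.

Applying the arithmetic–geometric mean inequality to each eigenvalue of $A$ gives
$$\operatorname{tr}A^{-1}+\frac{(N-1)\varepsilon}2\operatorname{tr}A\ge(N-1)^{3/2}\sqrt{2\varepsilon}.$$
Combine these two bounds with (9), (13) and $\tau_i\ge1$:
$$J\ge\frac{3N}2+\frac{(N-1)^{3/2}\sqrt{2\varepsilon}-N^2\varepsilon/2}{1+2\sqrt\varepsilon}\ge\frac{3N}2+(N-1)^{3/2}\sqrt{2\varepsilon}-4N^2\varepsilon .$$

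**Upper bound.** Use the stated policy, with $a_1$ uniform. If sensor $b$ follows sensor $a$, the difference of their samples is
$$d_{ab}^\top x_{S_i}+W^{(b)}_{S_i+1}-W^{(b)}_{S_i}.$$
Gaussian conditioning gives $X_{i+1}=\mathcal R_{ab}(X_i)$, where
$$\mathcal R_{ab}(X)=X+\varepsilon I-\frac{(Xd_{ab}+\varepsilon g_b)(Xd_{ab}+\varepsilon g_b)^\top}{1+\varepsilon+d_{ab}^\top Xd_{ab}} .$$
This map is monotone and concave, being a Schur complement of a monotone affine function of $X$.

Write $N'=N-1$ and $v=N'\varepsilon/2$. Let $y>0$ solve $y^2=v(1+\varepsilon+2y+v)$, and put
$$z=y+v,\qquad \bar X_a=zI-v\,g_ag_a^\top\succeq0 .$$
Since $\varepsilon\le2v$, we have $z\le\sqrt v+4v$.

At $X=\bar X_a$, the denominator in $\mathcal R_{ab}$ equals $y^2/v$, and the vector in the numerator is $(z+\varepsilon)g_b-yg_a$. Now average over $a\ne b$. The mean of $g_a$ is $-g_b/N'$, and the mean of $g_ag_a^\top$ is $(I-g_bg_b^\top)/N'$. Since $z+\varepsilon\ge y$, the mean of the numerator dominates
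$$y^2\big[(1+1/N')\,g_bg_b^\top+I/N'\big].$$
It follows that
$$\frac1{N'}\sum_{a\ne b}\mathcal R_{ab}(\bar X_a)\preceq\Big(z+\varepsilon-\frac{2v}{N'}\Big)I-v\,g_bg_b^\top=\bar X_b .$$

Given $a_{i+1}=b$, the previous sensor is uniform on the others. Given $a_i$, the choice $a_{i+1}$ is independent of $X_i$. Starting from $X_1=0$, Jensen's inequality and induction give $\mathbb E[X_i\mid a_i=a]\preceq\bar X_a$ for all $i$. By (13),
$$J\le\frac{3N}2(1+\varepsilon)+2N'z\le\frac{3N}2+(N-1)^{3/2}\sqrt{2\varepsilon}+4N^2\varepsilon .$$

**Lower bound for MAF.** Under any sampler, the samples in $(0,T]$ have $\mathcal I\preceq(T+N)F_{\rm cyc}$. Apply Lemma 2 with $s=0$, $\ell=1$ and $K=T$, and let $T\to\infty$. The first term of (13) then has long-run average at least
$$\frac{\sqrt\varepsilon\,\operatorname{tr}F_{\rm cyc}^{-1/2}}{1+2\sqrt\varepsilon}=\frac{\sqrt{N\varepsilon}\;s_N}{1+2\sqrt\varepsilon}.$$
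Adding $3N/2$ completes the proof. ∎
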